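\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\X}{\bm{X}}
\newcommand{\I}{\bm{I}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
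\newcommand{\bg}{\bm{g}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bteta}{\bm{\theta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hby}{\widehat{\bm{y}}}
\newcommand{\ha}{\widehat{a}}

\title{\textbf{State Evolution for Retraining:\\ A Short Proof via the Bartlett Decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Javanmard, Das, Epasto and Mirrokni model repeated retraining on noisy labels by an approximate message passing (AMP) iteration. Their main theorem describes the retrained classifier through a scalar recursion, and its proof is deferred to the general theory of AMP. We give a short, self-contained proof. Because the model update is linear, a Bartlett decomposition built along the run reduces the problem to a fixed number of independent Gaussian features. The theorem then follows from the law of large numbers, Stein's lemma and rotational invariance. One argument covers both the Gaussian mixture model (GMM) and the generalized linear model (GLM). We obtain almost sure convergence for all Lipschitz aggregators, with the empirical Onsager coefficients and with no non-degeneracy condition.
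\end{abstract}

\section{Introduction}

A classifier fitted to noisy labels can often be improved by fitting it again, to a mixture of those labels and its own predictions. Javanmard, Das, Epasto and Mirrokni \cite{JDEM} found the best such mixture for an iteration of AMP type. Everything in their analysis of the Gaussian mixture model rests on one result, \cite[Theorem 3.1]{JDEM}, which gives the limiting distribution and the test error of the classifier after any fixed number of rounds. They work out the first round and refer to \cite{JM,MV,FVRS} for the techniques needed after that.

Those techniques are designed for iterations with a nonlinearity on each side of the data matrix. They follow the joint law of all past iterates, although the theorem only involves two numbers per round. Retraining has a nonlinearity on one side only, which suggests a question:
\begin{center}
``\textit{Can the scalar recursion be proved directly, by using the linearity of the model update?}''
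\end{center}
We show that it can. Our \textbf{main contributions} are as follows.

\medskip\noindent
\textbf{(a)} We show that during $T$ rounds the algorithm sees the data matrix, apart from its signal direction, as at most $T$ independent Gaussian columns plus a multiple of an isometry (Lemma~\ref{lem:bartlett}). Each of the two memory corrections cancels one of these two pieces. This gives a short proof of the main theorem of \cite{JDEM} (Theorem~\ref{thm:main}).

\medskip\noindent
\textbf{(b)} The proof requires the features to be Gaussian only off the signal direction (Proposition~\ref{pro:core}). Hence the GLM theorem of \cite{JDEM} follows from the same argument by a change of variables (Theorem~\ref{thm:glm}).

\medskip\noindent
\textbf{(c)} Appendices~\ref{app:bartlett}--\ref{app:main} form the entire proof under the customary condition that the derivative of each aggregator is continuous almost everywhere. The theorem in \cite{JDEM} is stated without this condition, so we remove it in Appendix~\ref{app:onsager}. Readers who only need piecewise smooth aggregators can skip that appendix.

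\section{Related Work}

\noindent(\textit{i}) \textbf{Proofs of state evolution.}
The standard proof conditions the Gaussian matrix on the past iterates. It is due to Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}; see also \cite{JM,BMN,FVRS}. Its induction carries the Gram matrices of the iterates and their inverses, and singular limits are either excluded or treated by perturbation. Continuity of the derivative almost everywhere is condition (A5) of \cite{FVRS}. Other routes use leave-one-out expansions \cite{BHX}, diagrams \cite{JP} or Stein's method \cite{GSS}.

\medskip\noindent(\textit{ii}) \textbf{Gram--Schmidt representations and couplings.}
The works closest to ours reveal the matrix along orthonormalized iterates and extract a fresh Gaussian vector at each step. We borrow this device from Lu's Householder Dice \cite{Lu} and its uses and variants in \cite{LW,CLO,Reeves}. The simplest general proof we know is that of Reeves \cite{Reeves}. It builds a comparison process from the Cholesky factor of the $T\times T$ state evolution covariance, compares empirical Gram matrices with that covariance, and returns to the true iterates through a stability estimate. Its bounds are stated for symmetric matrices, deterministic debiasing coefficients and a positive definite covariance, so further reductions would be needed to reach Theorem~\ref{thm:main}. The argument in Appendices~\ref{app:bartlett}--\ref{app:main} has no comparison process, covariance between rounds, matrix inverse or operator norm bound, and it needs none of these reductions. The saving comes from linearity; the results of \cite{Reeves} apply to many more iterations and are quantitative.

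\medskip\noindent(\textit{iii}) \textbf{Wishart matrices and exact rank.}
Lemma~\ref{lem:bartlett} is an adaptive form of Bartlett's decomposition \cite{Bartlett}, and is related to the bidiagonal models of \cite{Silverstein,DE}. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved query lower bounds from the closely related fact that a Wishart matrix retains a Wishart corner after adaptive queries. Appendix~\ref{app:onsager} uses the idea that linear relations among the limiting variables already hold at finite $n$. This is the rank stability of Yang \cite{Yang}. What we add there is that the property survives the empirical Onsager coefficients.

\subsection*{Notation:}
Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The variable $G\sim\normal(0,1)$ is always independent of the others, and $\Phi$ is its distribution function. Limits are taken as $n\to\infty$, and almost sure statements hold however the data for different $n$ are coupled.

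Let $\bA$ have $N\in\{n,d\}$ rows and a fixed number of columns. We write $\bA\Rightarrow U$ if the empirical law of the rows converges weakly to the law of $U$ and $\|\bA\|^2/N\to\E\|U\|^2<\infty$. We use four standard facts.
\begin{itemize}
\item[(F1)] $\bA\Rightarrow U$ if and only if the average of $f$ over the rows tends to $\E f(U)$ for every continuous $f$ with $|f(\x)|\le C(1+\|\x\|^2)$ \cite[Theorem 7.12]{Villani}. Such $f$ include all pseudo-Lipschitz functions of order two.
\item[(F2)] This convergence is unaffected by adding a matrix of norm $o(\sqrt N)$, and it is preserved when a fixed Lipschitz map is applied to the rows and to $U$.
\item[(F3)] Suppose the rows are independent and the average of their laws converges weakly to the law of $U$. Then so does their empirical law, almost surely. If their eighth moments are also uniformly bounded, then $\bA\Rightarrow U$ almost surely. (The centered averages have fourth moment $O(n^{-2})$. Apply Borel--Cantelli to countably many bounded test functions and to $\|\x\|^2$.)
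\item[(F4)] Stein's lemma: $\E[\bxi f(x+\bu^\sT\bxi)]=\bu\,\E f'(x+\bu^\sT\bxi)$ for $\bxi\sim\normal(\bm0,\I)$ and Lipschitz $f:\reals\to\reals$.
\end{itemize}

\section{Gaussian Mixture Model (GMM)}

\noindent\textbf{Data model.} The true labels $y_i\in\{\pm1\}$ are i.i.d.\ with $\prob(y_i=\pm1)=\pi_\pm$. The data matrix is $\X=\y\bmu^\sT+\bZ\in\reals^{n\times d}$, where $\bmu\in\reals^d$ is deterministic and $\bZ$ is an independent matrix of i.i.d.\ $\normal(0,1)$ entries. The observed vector $\hby$ is obtained by flipping each label independently with probability $p<\frac12$. Let $(Y,\hY)$ have the law of $(y_1,\hy_1)$. The test error of $\bteta\ne\bm0$ on a fresh sample is
\begin{equation}\label{eq:Pe}
P_e(\bteta)=\prob(y\x^\sT\bteta<0)=\Phi\big(-\bmu^\sT\bteta/\|\bteta\|\big).
\end{equation}

\subsection{Retraining Framework}
Fix aggregator functions $g_t:\reals\times\{\pm1\}\to\reals$. Starting from $\bteta^0=\bm0$ and $\y^0=\bm0$, form the targets $\bg^t=g_t(\y^t,\hby)$ entrywise and set
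\begin{equation}\label{eq:amp}
\bteta^{t+1}=\frac{1}{\sqrt n}\X^\sT\bg^t-C_t\bteta^t,\qquad
\y^{t+1}=\frac1{\sqrt n}\X\bteta^{t+1}-\frac dn\bg^t,\qquad
C_t=\frac1n\sum_{i=1}^n g_t'(y_i^t,\hy_i).
\end{equation}
Here $g_t'$ is any bounded Borel function that equals the derivative of $g_t$ in its first argument wherever that derivative exists. In \cite{JDEM} the first aggregator is $g_0(\cdot,\hy)=\hy$; we allow any $g_0$.

\subsection{Analysis of the Retraining Process}

\begin{assumption}\label{ass:gmm}
The following conditions hold.
\begin{itemize}
\item $d/n\to\alpha\in(0,\infty)$.
\item $\sqrt d\,\bmu\Rightarrow M$, with $\gamma:=(\E M^2)^{1/2}>0$.
\item Every $g_t$ is Lipschitz.
\end{itemize}
\end{assumption}

This is Assumption 1 of \cite{JDEM} with two implicit points spelled out. The limit $\|\bmu\|\to\gamma$ is necessary, being the case $\psi(x,y)=y^2$ of \eqref{eq:main} below, and $\gamma>0$ is needed for \eqref{eq:main} to make sense.

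\medskip\noindent\textbf{State evolution.} Let $m_0=\sigma_0=0$. With $\bar m_t=\gamma\sqrt\alpha\,m_t$ and $\bar\sigma_t^2=\alpha(m_t^2+\sigma_t^2)$, define
\begin{equation}\label{eq:se}
m_{t+1}=\frac{\gamma}{\sqrt\alpha}\E\big[Yg_t(\bar m_tY+\bar\sigma_tG,\hY)\big],\qquad
\sigma_{t+1}^2=\E\big[g_t(\bar m_tY+\bar\sigma_tG,\hY)^2\big].
\end{equation}
For $g_0(\cdot,\hy)=\hy$ this gives $m_1=\gamma(1-2p)/\sqrt\alpha$ and $\sigma_1=1$. The next theorem (proved in Appendix~\ref{app:main}) is \cite[Theorem 3.1]{JDEM}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:gmm}, almost surely, for every $t\ge0$ and every pseudo-Lipschitz $\psi:\reals^2\to\reals$ of order two,
\begin{equation}\label{eq:main}
\frac1d\sum_{i=1}^d\psi(\theta_i^t,\sqrt d\,\mu_i)\longrightarrow
\E\Big[\psi\Big(\frac{m_t}{\gamma}M+\sigma_tG,\,M\Big)\Big].
\end{equation}
Moreover, whenever the denominator below is nonzero, almost surely
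\begin{equation}\label{eq:error}
P_e(\bteta^t)\longrightarrow\Phi\Big(-\frac{\gamma m_t}{\sqrt{m_t^2+\sigma_t^2}}\Big).
\end{equation}
\end{theorem}

\noindent\textbf{A model with one signal direction.} We prove the theorem in a form that also contains the GLM.

\begin{assumption}\label{ass:core}
We have $d/n\to\alpha\in(0,\infty)$, every $g_t$ is Lipschitz, and the data satisfy the following.
\begin{itemize}
\item $\X=\bs\bv_0^\sT+\bZ(\I-\bv_0\bv_0^\sT)$, where $\bv_0$ is a deterministic unit vector and $\bZ$ is a standard Gaussian matrix independent of $(\bs,\hby)$.
\item For each $n$, the pairs $(s_i,\hy_i)\in\reals\times\{\pm1\}$ are i.i.d. Their eighth moments are bounded in $n$, and they converge in law to a pair $(S,\hY)$. A label of probability zero for $\hY$ has probability zero for $\hy_i$.
\end{itemize}
\end{assumption}

In terms of $\bw^t=\bteta^t/\sqrt n$, the iteration reads
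\begin{equation}\label{eq:w}
\bw^{t+1}=\frac1n\X^\sT\bg^t-C_t\bw^t,\qquad \y^{t+1}=\X\bw^{t+1}-\frac dn\bg^t .
\end{equation}
Thus $\X$ is only ever applied to linear combinations of the vectors $\X^\sT\bg^t$. Our key lemma (proved in Appendix~\ref{app:bartlett}) describes its action on them.

\begin{lemma}\label{lem:bartlett}
Let Assumption~\ref{ass:core} hold and fix $T\ge1$. For large $n$, on an enlarged probability space, there are i.i.d.\ vectors $\bxi_1,\dots,\bxi_T\sim\normal(\bm0,\I_n)$ independent of $(\bs,\hby)$, a random set $J\subseteq\{1,\dots,T\}$, and random matrices $\bQ\in\reals^{n\times|J|}$ and $\bV\in\reals^{d\times|J|}$ with the following properties.

\smallskip\noindent
(i) The columns of $\bQ$ are orthonormal, and their span contains $\bg^0,\dots,\bg^{T-1}$. The columns of $[\bv_0|\bV]$ are orthonormal, and their span contains $\bw^0,\dots,\bw^T$.

\smallskip\noindent
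(ii) If $\bXi$ is the matrix with columns $(\bxi_j)_{j\in J}$, then
\begin{equation}\label{eq:bartlett}
\X\bV=\bXi+\sqrt d\,\bQ+\bDelta,\qquad \|\bDelta\|=o(\sqrt n)\ \text{ almost surely}.
\end{equation}
\end{lemma}

To see how the lemma is used, write $\bw^t=\ha_t\bv_0+\bV\bu^t$ and ignore $\bDelta$ for the moment. Then \eqref{eq:w} gives
\begin{align*}
\bu^{t+1}&=\tfrac{\sqrt d}{n}\bQ^\sT\bg^t+\Big[\tfrac1n\bXi^\sT\bg^t-C_t\bu^t\Big],\\
\y^{t+1}&=\ha_{t+1}\bs+\bXi\bu^{t+1}+\sqrt d\,\bQ\Big[\bu^{t+1}-\tfrac{\sqrt d}{n}\bQ^\sT\bg^t\Big].
\end{align*}
If $\y^t\approx\ha_t\bs+\bXi\bu^t$, the first bracket tends to zero by Stein's lemma. The second bracket equals the first, so $\y^{t+1}$ has the same form as $\y^t$, with noise variance $\|\bu^{t+1}\|^2\approx\alpha\|\bg^t\|^2/n$. The dependence of $\bu^t$ on $\bXi$ does no harm, because $\bu^t$ has at most $T$ coordinates.

Accordingly, let $a_0=b_0=0$ and $H_t=a_tS+b_tG$, where $b_t\ge0$ and
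\begin{equation}\label{eq:ab}
c_t=\E g_t'(H_t,\hY),\qquad a_{t+1}=\E[Sg_t(H_t,\hY)]-c_ta_t,\qquad b_{t+1}^2=\alpha\E[g_t(H_t,\hY)^2].
\end{equation}
The next proposition (proved in Appendix~\ref{app:core}) makes the calculation rigorous. We write $\bw^t_\perp=(\I-\bv_0\bv_0^\sT)\bw^t$.

\begin{propo}\label{pro:core}
Under Assumption~\ref{ass:core}, the following hold almost surely for every $t\ge0$.

\smallskip\noindent
(i) $\bv_0^\sT\bw^t\to a_t$ and $\|\bw^t_\perp\|\to b_t$.

\smallskip\noindent
(ii) If $\sqrt d\,\bv_0\Rightarrow M_0$, then $\sqrt d\,[\bw^t|\bv_0]\Rightarrow(a_tM_0+b_tG,\,M_0)$.
\end{propo}

\subsection{Optimal Choice of Aggregator Functions}
For completeness we recover the optimal aggregator of \cite[Theorem 3.2]{JDEM}. The deduction from state evolution (Appendix~\ref{app:opt}) is theirs. Put $\eta_t=m_t/\sigma_t$.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass:gmm} hold. Given $g_0,\dots,g_{t-1}$ with $\sigma_t>0$, the limiting test error \eqref{eq:error} of $\bteta^{t+1}$ is minimized by
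\begin{equation}\label{eq:opt}
g_t^*(y,\hy)=\frac{2}{1+\big(\frac p{1-p}\big)^{\hy}\exp\big(-2\bar m_ty/\bar\sigma_t^2\big)\frac{\pi_-}{\pi_+}}-1 .
\end{equation}
If $g_0(\cdot,\hy)=(1-2p)\hy$ and $g_t=g_t^*$ for all $t\ge1$, then $\eta_1=\gamma(1-2p)/\sqrt\alpha$, and for $t\ge1$,
\begin{equation}\label{eq:eta}
\frac{\bar m_t}{\bar\sigma_t^2}=\frac{\gamma^2}{\alpha(\eta_t^2+1)},\qquad
\eta_{t+1}^2=\frac{\gamma^2}{\alpha}\E\Big[g_t^*\Big(\alpha\eta_t^2Y+\frac\alpha\gamma\eta_t\sqrt{\eta_t^2+1}\,G,\ \hY\Big)^2\Big],
\end{equation}
and $P_e(\bteta^t)\to\Phi\big(-\gamma\eta_t/\sqrt{\eta_t^2+1}\big)$ almost surely.
\end{theorem}

\noindent\textbf{Discussion.} Starting from $g_0(\cdot,\hy)=\hy$ instead divides $\bteta^1$ and $\y^1$ by $1-2p$. The later iterates and all the $\eta_t$ are unchanged, but $\bar m_1/\bar\sigma_1^2$ acquires a factor $1-2p$. This factor should be inserted in the exponent of the formula in \cite[Theorem 3.2]{JDEM} at $t=1$.

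\section{Generalized Linear Model (GLM)}

Now the rows of $\X$ are i.i.d.\ $\normal(\bm0,\I_d/n)$, and $\prob(y_i=1|\x_i)=h(\x_i^\sT\bbeta)$ for a measurable $h:\reals\to[0,1]$. Labels are flipped as before, so the link function of $\hy_i$ is $\hat h_p=p+(1-2p)h$. The iteration starts from zero and is
\begin{equation}\label{eq:amp-glm}
\bbeta^{t+1}=\X^\sT\bg^t-C_t\bbeta^t,\qquad \y^{t+1}=\X\bbeta^{t+1}-\frac dn\bg^t .
\end{equation}

\begin{assumption}\label{ass:glm}
We have $d/n\to\alpha\in(0,\infty)$, every $g_t$ is Lipschitz, and $\bbeta\Rightarrow\bar\beta$ with $\gamma:=(\E\bar\beta^2)^{1/2}>0$.
\end{assumption}

\noindent\textbf{State evolution.} Put $\kappa=\sqrt\alpha\,\gamma$. Let $Z\sim\normal(0,\kappa^2)$, $\prob(\hY=1|Z)=\hat h_p(Z)$ and $Z_t=\mu_tZ+\sigma_tG$. Starting from $\mu_0=\sigma_0=0$, define
\begin{gather}
g_t^*(Z_t,\hY)=\Big(\frac1{\kappa^2}+\frac{\mu_t^2}{\sigma_t^2}\Big)\E[Z|Z_t,\hY]-\frac{\mu_t}{\sigma_t^2}Z_t,\nonumber\\
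\mu_{t+1}=\E\big[g_t^*(Z_t,\hY)\,g_t(Z_t,\hY)\big],\qquad \sigma_{t+1}^2=\alpha\E\big[g_t(Z_t,\hY)^2\big].\label{eq:se-glm}
\end{gather}
If $\sigma_t=0$, then $\mu_t=0$ and the ratios involving $\sigma_t$ are read as zero. For $g_0(\cdot,\hy)=\hy$ we get $\mu_1=2\E[Z\hat h_p(Z)]/\kappa^2$ and $\sigma_1=\sqrt\alpha$. The next theorem (proved in Appendix~\ref{app:glm}) is \cite[Theorem 4.2]{JDEM}.

\begin{theorem}\label{thm:glm}
Under Assumption~\ref{ass:glm}, almost surely $[\bbeta^t|\bbeta]\Rightarrow(\mu_t\bar\beta+\sigma_tG/\sqrt\alpha,\ \bar\beta)$ for every $t\ge0$. If $\sigma_t>0$ and $\eta_t=\mu_t/\sigma_t$, then almost surely $P_e(\bbeta^t)\to F\big(\eta_t\gamma/\sqrt{\eta_t^2\gamma^2+1/\alpha}\big)$, where
\[
F(\rho)=\E\Big[\Phi\Big(\frac{\rho G}{\sqrt{1-\rho^2}}\Big)\big(1-h(\kappa G)\big)+\Phi\Big(\frac{-\rho G}{\sqrt{1-\rho^2}}\Big)h(\kappa G)\Big].
\]
\end{theorem}

As observed in \cite{JDEM}, Cauchy--Schwarz applied to \eqref{eq:se-glm} shows that $g_t^*$ maximizes $\eta_{t+1}$.

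\section{Conclusion}
Over a fixed number of rounds, retraining is a problem in fixed dimension, and its state evolution follows from the law of large numbers. The method has two limitations. It uses the linearity of the model update, so it does not cover a denoiser that exploits, for example, sparsity of the signal. Also, the compactness step gives no rate of convergence. A uniform law of large numbers in its place is a natural route to rates and to a growing number of rounds.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:bartlett}}\label{app:bartlett}

Assume $n,d>T$, and let $\bzeta_1,\dots,\bzeta_T\sim\normal(\bm0,\I_n)$ be independent of each other and of the data. We reveal $\X$ one direction at a time. Starting from $\cF_0=\sigma(\bs,\hby)$, $\bP_0=\I_n$ and $\bR_0=\I_d-\bv_0\bv_0^\sT$, we construct increasing $\sigma$-fields $\cF_k$ and decreasing orthogonal projections $\bP_k,\bR_k$. With $\X_k=\X\bR_k$ denoting the unrevealed part of $\X$, they satisfy:
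\begin{itemize}
\item[(I1)] Given $\cF_k$, the matrix $\X_k$ is distributed as $\bP_k\widetilde\bZ\bR_k$, with $\widetilde\bZ$ an independent standard Gaussian matrix.
\item[(I2)] $\bP_k$, $\bR_k$, $\X-\X_k$ and $(\bw^t,\y^t)_{t\le k}$ are $\cF_k$-measurable.
\item[(I3)] $\ker\bP_k=\mathrm{span}(\bg^0,\dots,\bg^{k-1})$, and $\bR_k\bw^t=\bm0$ for $t\le k$.
\end{itemize}
These hold for $k=0$. Suppose they hold for some $k<T$, so that $\bg^k$ and $C_k$ are $\cF_k$-measurable. Put $\cG_{k+1}=\sigma(\cF_k,\X_k^\sT\bg^k)$ and, once $\bxi_{k+1}$ is defined, $\cF_{k+1}=\sigma(\cG_{k+1},\bxi_{k+1})$.

If $\bP_k\bg^k=\bm0$, leave $k+1$ out of $J$, keep both projections, and set $\bxi_{k+1}=\bzeta_{k+1}$. Otherwise put $k+1$ in $J$ and define unit vectors $\bq,\bv$ and a scalar $\chi>0$ by
\[
\bq=\frac{\bP_k\bg^k}{\|\bP_k\bg^k\|},\qquad \X_k^\sT\bq=\chi\bv,\qquad
\bP_{k+1}=\bP_k-\bq\bq^\sT,\qquad \bR_{k+1}=\bR_k-\bv\bv^\sT .
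\]
Append $\bq$ to $\bQ$ and $\bv$ to $\bV$. Given $\cF_k$, the vector $\X_k^\sT\bq$ is $\normal(\bm0,\bR_k)$. So $\chi^2$ is chi-squared with between $d-T$ and $d$ degrees of freedom, and $\bv$ is almost surely well defined. We have
\[
\X_k=\chi\bq\bv^\sT+(\bP_{k+1}\X_k\bv)\bv^\sT+\bP_{k+1}\X_k\bR_{k+1},
\]
and multiplying on the right by $\bR_{k+1}$ shows that the last term is $\X_{k+1}$.

Orthogonal components of a standard Gaussian matrix are independent. Hence, given $\cF_k$, the matrix $\bP_{k+1}\X_k$ is independent of $\X_k^\sT\bq$. For the same reason, given $\cG_{k+1}$, the vector $\bP_{k+1}\X_k\bv\sim\normal(\bm0,\bP_{k+1})$ is independent of $\X_{k+1}\sim\bP_{k+1}\widetilde\bZ\bR_{k+1}$. Set
\[
\bxi_{k+1}=\bP_{k+1}\X_k\bv+(\I-\bP_{k+1})\bzeta_{k+1},
\]
so that
\begin{equation}\label{eq:column}
\X\bv=\X_k\bv=\chi\bq+\bP_{k+1}\bxi_{k+1}.
\end{equation}
In both cases $\bxi_{k+1}$ is standard Gaussian and independent of $\cG_{k+1}$, (I1) holds at $k+1$, and $\X-\X_{k+1}$ is $\cF_{k+1}$-measurable.

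We now use the linearity of the model update. Since $\X^\sT\bg^k=(\X-\X_k)^\sT\bg^k+\X_k^\sT\bg^k$, the vector $\bw^{k+1}$ is $\cG_{k+1}$-measurable. Since $\bR_k\bw^k=\bm0$,
\begin{equation}\label{eq:tau}
\bR_k\bw^{k+1}=\tfrac1n\X_k^\sT\bg^k=\tau_{k+1}\bv,\qquad \tau_{k+1}:=\tfrac1n\chi\|\bP_k\bg^k\|,
\end{equation}
where $\tau_{k+1}$ and all terms containing it are zero if $k+1\notin J$. Therefore $\bR_{k+1}\bw^{k+1}=\bm0$ and
\begin{equation}\label{eq:fresh}
\y^{k+1}=\underbrace{(\X-\X_k)\bw^{k+1}-\tfrac dn\bg^k+\tau_{k+1}\chi\bq}_{\cG_{k+1}\text{-measurable}}+\tau_{k+1}\bP_{k+1}\bxi_{k+1}.
\end{equation}
This gives (I2) and (I3) at $k+1$. Part (i) is (I3) at $k=T$.

By \eqref{eq:column}, the column of $\bDelta$ added at step $k+1$ is $(\chi-\sqrt d)\bq-(\I-\bP_{k+1})\bzeta_{k+1}$. We have $|\chi-\sqrt d|\le|\chi^2-d|/\sqrt d$, and $\I-\bP_{k+1}$ has rank at most $T$ and is independent of $\bzeta_{k+1}$. So the norms of both terms have fourth moments bounded in $n$. By Markov's inequality and Borel--Cantelli, both are $o(\sqrt n)$ almost surely. This proves (ii). \qed

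\section{Proof of Proposition~\ref{pro:core}}\label{app:core}

We first note that $b_t=0$ implies $a_t=0$. This is true for $t=0$. If $b_{t+1}=0$, then $g_t(H_t,\hY)=0$ almost surely, so $a_{t+1}=-c_ta_t$. Either $b_t=0$, and then $a_t=0$ by induction, or $b_t>0$, and then $c_t=\E[Gg_t(H_t,\hY)]/b_t=0$ by (F4).

\medskip\noindent\textbf{Part (i).} Fix $T$ and apply Lemma~\ref{lem:bartlett}. By (F3), almost surely
\begin{equation}\label{eq:lln}
[\bs|\hby|\bxi_1|\cdots|\bxi_T]\Rightarrow(S,\hY,G_1,\dots,G_T),
\end{equation}
where the $G_j$ are i.i.d.\ $\normal(0,1)$ and independent of $(S,\hY)$. Write $\bw^t=\ha_t\bv_0+\bV\bu^t$, so that $\|\bw_\perp^t\|=\|\bu^t\|$, and put $\bg^{-1}=\bm0$. We prove by induction on $t\le T$ that, almost surely,
\begin{equation}\label{eq:ind}
\ha_t\to a_t,\qquad \|\bu^t\|\to b_t,\qquad \big\|\bu^t-\tfrac{\sqrt d}{n}\bQ^\sT\bg^{t-1}\big\|\to0 .
\end{equation}
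All terms vanish at $t=0$. Suppose \eqref{eq:ind} holds up to some $t<T$.

\medskip\noindent\emph{Soft-prediction step.} By \eqref{eq:w}, \eqref{eq:bartlett} and $\bQ\bQ^\sT\bg^{t-1}=\bg^{t-1}$,
\begin{equation}\label{eq:soft}
\y^t=\ha_t\bs+(\bXi+\bDelta)\bu^t+\sqrt d\,\bQ\big(\bu^t-\tfrac{\sqrt d}{n}\bQ^\sT\bg^{t-1}\big)=a_t\bs+\bXi\bu^t+o(\sqrt n),
\end{equation}
with the error measured in norm. Fix an outcome on which \eqref{eq:lln}--\eqref{eq:soft} hold. Every subsequence of values of $n$ has a further subsequence along which $J$ is constant and $\bu^t$ converges to some $\bu$, with $\|\bu\|=b_t$. Along it, (F2) gives
\[
[\bs|\hby|\bXi|\y^t]\Rightarrow(S,\hY,\bxi,\,a_tS+\bu^\sT\bxi),\qquad \bxi=(G_j)_{j\in J},
\]
where $\bu$ is a fixed vector. Then (F1) and (F4) give
\[
\tfrac1n\bXi^\sT\bg^t\to\E\big[\bxi\,g_t(a_tS+\bu^\sT\bxi,\hY)\big]=c_t\bu ,
\]
because $\bu^\sT\bxi\sim\normal(0,b_t^2)$. The first subsequence was arbitrary, so along the full sequence
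\begin{equation}\label{eq:stein}
[\bs|\hby|\y^t]\Rightarrow(S,\hY,H_t),\qquad \big\|\tfrac1n\bXi^\sT\bg^t-c_t\bu^t\big\|\to0 .
\end{equation}

\noindent\emph{Onsager coefficient.} We claim that $(C_t-c_t)\|\bw^t\|\to0$. If $b_t=0$, then $a_t=0$, so $\|\bw^t\|\to0$ while $C_t$ stays bounded. If $b_t>0$, then $H_t$ has a density. When $g_t'(\cdot,\pm1)$ is continuous almost everywhere, the weak convergence in \eqref{eq:stein} therefore gives $C_t\to c_t$. For any other Lipschitz $g_t$, the same limit is Lemma~\ref{lem:onsager}.

\medskip\noindent\emph{Model-update step.} Multiply the first equation of \eqref{eq:w} by $\bv_0^\sT$ and by $\bV^\sT$. Using \eqref{eq:bartlett}, \eqref{eq:stein} and the claim, we obtain
\begin{align*}
\ha_{t+1}&=\tfrac1n\bs^\sT\bg^t-C_t\ha_t\to a_{t+1},\\
\bu^{t+1}-\tfrac{\sqrt d}{n}\bQ^\sT\bg^t&=\big(\tfrac1n\bXi^\sT\bg^t-C_t\bu^t\big)+\tfrac1n\bDelta^\sT\bg^t=o(1).
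\end{align*}
Finally, $\|\frac{\sqrt d}{n}\bQ^\sT\bg^t\|^2=\frac dn\cdot\frac1n\|\bg^t\|^2\to b_{t+1}^2$ by \eqref{eq:stein}. This is \eqref{eq:ind} at $t+1$, and part (i) follows.

\medskip\noindent\textbf{Part (ii).} Let $\bO$ be an orthogonal matrix that fixes $\bv_0$. Replacing $\X$ by $\X\bO^\sT$ preserves the law of $(\X,\hby)$. By \eqref{eq:w}, it leaves every $\y^t$ unchanged and turns $\bw^t$ into $\bO\bw^t$. Hence $\bw_\perp^t=\|\bw_\perp^t\|\,\bm\omega$, where $\bm\omega$ is uniform on the unit sphere of $\bv_0^\perp$. (When $\bw^t_\perp=\bm0$, draw $\bm\omega$ independently.)

Take $\varrho\sim\chi_{d-1}$ and $\zeta\sim\normal(0,1)$ independent of each other and of $\bm\omega$. Then $\z=\varrho\,\bm\omega+\zeta\bv_0$ is $\normal(\bm0,\I_d)$. Almost surely $\varrho/\sqrt d\to1$ and $\zeta/\sqrt d\to0$, so part (i) gives
\[
\sqrt d\,\bw^t=a_t\sqrt d\,\bv_0+b_t\z+o(\sqrt d).
\]
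Also $[\z|\sqrt d\,\bv_0]\Rightarrow(G,M_0)$ almost surely: weak convergence holds by (F3), and the second moment of each column converges. Now apply (F2). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The GMM satisfies Assumption~\ref{ass:core} with $\bv_0=\bmu/\|\bmu\|$, $\bs=\|\bmu\|\y+\bZ\bv_0$ and $S=\gamma Y+G_0$, where $G_0\sim\normal(0,1)$ is independent of $(Y,\hY)$. Thus $H_t$ is $\gamma a_tY$ plus independent Gaussian noise of variance $a_t^2+b_t^2$. By (F4), $\E[G_0\,g_t(H_t,\hY)]=a_tc_t$, so \eqref{eq:ab} becomes
\[
a_{t+1}=\gamma\E[Yg_t(H_t,\hY)],\qquad b_{t+1}^2=\alpha\E[g_t(H_t,\hY)^2].
\]
Comparison with \eqref{eq:se} shows that $(a_t,b_t)=\sqrt\alpha\,(m_t,\sigma_t)$. Since $\bteta^t=\sqrt{n/d}\cdot\sqrt d\,\bw^t$, Proposition~\ref{pro:core}(ii) with $M_0=M/\gamma$ gives \eqref{eq:main}. Part (i) gives $\bmu^\sT\bteta^t/\|\bteta^t\|\to\gamma a_t/\sqrt{a_t^2+b_t^2}$, and \eqref{eq:error} follows from \eqref{eq:Pe}. \qed

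\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Put $H=\bar m_tY+\bar\sigma_tG$. By Bayes' rule, $g_t^*(H,\hY)=\E[Y|H,\hY]$, and $g_t^*$ is Lipschitz. (If $p=0$ or $\pi_+\pi_-=0$, then $Y$ is a function of $\hY$, and \eqref{eq:opt} is read as that function.) Evaluating all aggregators at $(H,\hY)$, we get from \eqref{eq:se} and Cauchy--Schwarz
\[
\eta_{t+1}=\frac{\gamma}{\sqrt\alpha}\,\frac{\E[g_t^*g_t]}{\sqrt{\E[g_t^2]}}\le\frac{\gamma}{\sqrt\alpha}\sqrt{\E[(g_t^*)^2]},
\]
with equality for $g_t=g_t^*$. The limiting error of $\bteta^{t+1}$ is decreasing in $\eta_{t+1}$, so $g_t^*$ is optimal.

For the stated choice of aggregators, \eqref{eq:se} gives $m_t=\gamma\sigma_t^2/\sqrt\alpha$ for all $t\ge1$. Also $\sigma_t>0$, because $\sigma_1=1-2p$ and $\E[g_t^*\hY]=\E[Y\hY]>0$. Hence $\sigma_t=\sqrt\alpha\,\eta_t/\gamma$, $\bar m_t=\alpha\eta_t^2$ and $\bar\sigma_t^2=\alpha^2\eta_t^2(\eta_t^2+1)/\gamma^2$. Substituting these proves \eqref{eq:eta}, and the error formula is \eqref{eq:error}. \qed

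\section{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

With $\bw^t=\bbeta^t/\sqrt n$, the iteration \eqref{eq:amp-glm} is \eqref{eq:w} for the matrix $\sqrt n\,\X$. Take $\bv_0=\bbeta/\|\bbeta\|$ and $\kappa_n=\|\bbeta\|/\sqrt n\to\kappa$. Then $s_i\sim\normal(0,1)$ and $\prob(\hy_i=1|s_i)=\hat h_p(\kappa_ns_i)$. The law $\normal(0,\kappa_n^2)$ tends to $\normal(0,\kappa^2)$ in total variation, and for large $n$ the two have the same null sets. Hence $(\kappa_ns_i,\hy_i)$ converges in law to $(Z,\hY)$, and Assumption~\ref{ass:core} holds with $S=Z/\kappa$.

We check by induction that $(a_t,b_t)=(\kappa\mu_t,\sigma_t)$. If this holds at $t$, then $H_t=Z_t$ and $b_{t+1}=\sigma_{t+1}$. When $\sigma_t>0$, (F4) gives $c_t=\E[(Z_t-\mu_tZ)g_t(Z_t,\hY)]/\sigma_t^2$, so
\[
\frac{a_{t+1}}\kappa=\E\Big[\Big(\frac Z{\kappa^2}-\frac{\mu_t}{\sigma_t^2}(Z_t-\mu_tZ)\Big)g_t(Z_t,\hY)\Big]=\mu_{t+1},
\]
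by conditioning on $(Z_t,\hY)$. When $\sigma_t=0$, the same holds with the term in $\mu_t$ omitted. Proposition~\ref{pro:core}(ii) with $M_0=\bar\beta/\gamma$ now gives the first assertion.

For a fresh sample, $\sqrt n\,\x^\sT\bw^t=(\bv_0^\sT\bw^t)s+\|\bw_\perp^t\|G$. As above, $(s,y)$ converges in law to $(S,Y)$, where $\prob(Y=1|S)=h(\kappa S)$. If $b_t>0$, the variable $Y(a_tS+b_tG)$ has no atom, so Proposition~\ref{pro:core}(i) gives $P_e(\bbeta^t)\to\prob(Y(a_tS+b_tG)<0)$. Conditioning on $S$ shows that this limit is $F\big(a_t/\sqrt{a_t^2+b_t^2}\big)$, as claimed. \qed

\section{Aggregators with an Irregular Derivative}\label{app:onsager}

The derivative of a Lipschitz function can be discontinuous on a set of positive measure, and weak convergence then does not determine the limit of $C_t$. This appendix treats that case. We say that a statement holds \emph{eventually} if, almost surely, it holds for all large $n$.

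\begin{lemma}\label{lem:onsager}
In the setting of Appendix~\ref{app:core}, let $t<T$ and suppose that \eqref{eq:ind} holds almost surely at times $0,\dots,t$. If $b_t>0$, then $C_t\to c_t$ almost surely.
\end{lemma}

\noindent\textbf{Step 1: The joint law.} There is a centered Gaussian vector $(W_0,\dots,W_t)$, independent of $(S,\hY)$, with the following property. If we realize $H_r$ as $a_rS+W_r$ and put $D_0=0$ and $D_r=g_{r-1}(H_{r-1},\hY)$, then
\[
\E[W_rW_l]=\alpha\E[D_rD_l],\qquad [\hby|\y^0|\cdots|\y^t]\Rightarrow(\hY,H_0,\dots,H_t)\ \text{ almost surely}.
\]
Indeed, this holds at time $0$ with $W_0=0$. If it holds up to time $k-1$, then \eqref{eq:ind} gives $(\bu^r)^\sT\bu^l\to\alpha\E[D_rD_l]$ for $r,l\le k$. The subsequence argument after \eqref{eq:soft}, applied to $(\bu^0,\dots,\bu^k)$, then gives it up to time $k$.

In particular $\E W_r^2=b_r^2$, and the $W_r$ satisfy the same linear relations as the $D_r$. Call $j\ge1$ a \emph{pivot} if $W_j\notin\mathrm{span}(W_0,\dots,W_{j-1})$. For $k\le t$, let $(\mathrm E_k)$ be the statement that for all real $\lambda_0,\dots,\lambda_k$,
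\[
\sum_{r\le k}\lambda_rW_r=0\quad\text{implies that eventually}\quad
\sum_{r\le k}\lambda_r\bg^{r-1}=\bm0,\quad\sum_{r\le k}\lambda_r\bw^r=\bm0,\quad\sum_{r\le k}\lambda_r\y^r=\bm0 .
\]

\noindent\textbf{Step 2: Small sets contain few predictions.} Suppose that $(\mathrm E_k)$ holds and $b_k>0$. We show:
\begin{itemize}
\item[(a)] For each Lebesgue-null set $O\subset\reals$, eventually no entry of $\y^k$ lies in $O$.
\item[(b)] For each $\varepsilon>0$ there is $\delta>0$ such that, for each Borel set $O$ of measure at most $\delta$, eventually fewer than $2T\lceil\varepsilon n\rceil$ entries of $\y^k$ lie in $O$.
\end{itemize}
Write $W_k=\sum_{r\le j}\lambda_rW_r$, where $j\le k$ is a pivot and $\lambda_j\ne0$. By $(\mathrm E_k)$, the vector $\widetilde\y=\sum_{r\le j}\lambda_r\y^r$ eventually equals $\y^k$. By \eqref{eq:fresh}, given $\cG_j$ it is Gaussian with covariance $\lambda_j^2\tau_j^2\bP_j$.

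Again by $(\mathrm E_k)$, for each $l\le k$ the space $\ker\bP_l$ is eventually spanned by the vectors $\bg^{r-1}$ with $r\le l$ a pivot. By Step 1, their Gram matrix divided by $n$ has a deterministic nonsingular limit. This has two consequences. First, $\|\bP_{j-1}\bg^{j-1}\|/\sqrt n$ tends to a positive constant. So does $\tau_j$, by \eqref{eq:tau} and $\chi/\sqrt d\to1$. Second, $\max_i(\I-\bP_j)_{ii}\to0$, because the entries of these vectors are uniformly $o(\sqrt n)$. (For the latter, apply (F1) to $(x^2-C)_+$ and let $C\to\infty$.) Hence, for some constant $\tau>0$, the $\cG_j$-measurable event
\[
A_n=\big\{|\lambda_j|\tau_j\ge\tau,\ \ \min\nolimits_i(\bP_j)_{ii}>0\big\}
\]
holds eventually. On $A_n$ each entry of $\widetilde\y$ has a conditional density, which proves (a).

For (b), let $m=\lceil\varepsilon n\rceil$, and call a set $K$ of $m$ indices \emph{good} if $\sum_{i\in K}(\I-\bP_j)_{ii}\le\frac12$. Since $\mathrm{tr}(\I-\bP_j)\le T$, any $2Tm$ indices contain a good set: split them into $2T$ groups of size $m$. For good $K$, the principal submatrix $(\bP_j)_{KK}$ has all eigenvalues at least $\frac12$. So on $A_n$ the conditional density of $(\widetilde y_i)_{i\in K}$ is at most $\tau^{-m}$. A union bound over $K$, conditional on $\cG_j$, gives
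\[
\prob\big(A_n\text{ holds and at least $2Tm$ entries of $\widetilde\y$ lie in }O\big)\le2^n(\delta/\tau)^m\le2^{-n}
\]
for $\delta=4^{-1/\varepsilon}\tau$. Borel--Cantelli proves (b).

\medskip\noindent\textbf{Step 3: $(\mathrm E_k)$ holds for all $k\le t$.} All terms with index $r=0$ vanish, so $(\mathrm E_0)$ holds. Assume $(\mathrm E_k)$ for some $k<t$, and let the subspace $L\subseteq\reals^{k+1}$ be the support of $(W_0,\dots,W_k)$. Applying $(\mathrm E_k)$ to a basis of $L^\perp$, we see that eventually all rows of $[\y^0|\cdots|\y^k]$ and of $[\bw^0|\cdots|\bw^k]$ lie in $L$. Hence $(a_0,\dots,a_k)=\lim\bv_0^\sT[\bw^0|\cdots|\bw^k]$ lies in $L$. Given $(S,\hY)$, the vector $(H_0,\dots,H_k)$ therefore has support exactly $L$.

Suppose that $\sum_{r\le k}\lambda_rW_{r+1}=0$, or equivalently that $\sum_{r\le k}\lambda_rg_r(H_r,\hY)=0$ almost surely. By continuity, $\sum_{r\le k}\lambda_rg_r(z_r,e)=0$ for every $\z\in L$ and every label $e$ of positive probability. So eventually, for all $i\le n$ and $l\le d$,
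\[
\sum_{r\le k}\lambda_r\,g_r(y_i^r+xw_l^r,\ \hy_i)=0\qquad\text{for every }x\in\reals.
\]
Setting $x=0$ gives $\sum_r\lambda_r\bg^r=\bm0$. Eventually we may also differentiate each term at $x=0$. Indeed, if $b_r=0$, then $\bw^r=\bm0$ by $(\mathrm E_k)$. If $b_r>0$, then by (a) no entry of $\y^r$ lies in the null set where $g_r(\cdot,\pm1)$ fails to be differentiable. Differentiating and averaging over $i$ gives $\sum_r\lambda_rC_r\bw^r=\bm0$. The two equations of \eqref{eq:w} now give $\sum_r\lambda_r\bw^{r+1}=\bm0$ and $\sum_r\lambda_r\y^{r+1}=\bm0$. This proves $(\mathrm E_{k+1})$.

\medskip\noindent\textbf{Step 4: Conclusion.} Let $B=\sup|g_t'|$, fix $\varepsilon>0$, and take $\delta$ from (b) with $k=t$. By Lusin's theorem there are a Borel set $O$ of measure at most $\min(\delta,\varepsilon)$ and a continuous function $\varphi$ with $|\varphi|\le B$ that equals $g_t'$ outside $O\times\{\pm1\}$. By Step 1, $\frac1n\sum_i\varphi(y_i^t,\hy_i)\to\E\varphi(H_t,\hY)$. The density of $H_t$ is at most $1/b_t$, so (b) gives, almost surely,
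\[
\limsup_{n\to\infty}|C_t-c_t|\le2B\,(2T\varepsilon+\varepsilon/b_t).
\]
Letting $\varepsilon\to0$ along a sequence completes the proof. \qed

\end{document}
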